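# The concept of completion curve for a short proof of WCET Monotonic optimality in constrained-deadline systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers fixed-priority assignment for constrained-deadline tasks on one processor, where all deadlines must be met and the unweighted average worst-case response time of a given subset of tasks is minimized. Zhao and Zeng showed that a greedy rule, WCET Monotonic, is optimal under the exact analysis for preemptive scheduling and under a standard sufficient analysis for non-preemptive scheduling. We give one short proof for both. It rests on two observations: (1) in all feasible priority orders, the solutions of the response time equations lie on a single non-decreasing curve, whose argument is a sum of execution times; and (2) exchanging a long task with a shorter one of lower priority increases none of these sums.

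**Keywords** Fixed-priority scheduling · Priority assignment · Average worst-case response time · Completion curve

## 1 Introduction

Choosing task priorities for a real-time system involves two concerns: (a) every task must meet its deadline; and (b) some tasks should respond as early as possible, for example because they close a control loop or lie on an end-to-end path. Zhao and Zeng (2019) address both with a greedy algorithm that minimizes the average worst-case response time (WCRT) of the selected tasks. Its optimality is the main theorem of their paper, and their framework of Maximal Unschedulable Deadline Assignments is built on it.

Their proof, the only earlier one we know of, exchanges two tasks and compares the fixed point equations before and after. The comparison is made separately for the upper position, the lower position, and the positions in between, once for each scheduling policy. It takes four lemmas and two theorems, with further case distinctions on the blocking time.

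We show that these comparisons can be avoided. The idea is to charge each task for the second and later jobs of *all* tasks, including itself and those of lower priority. In a feasible order the additional charge is zero. The nonlinear part of the analysis is then independent of the priority order, and only sums of execution times remain to be compared.

The contributions are as follows.

- We introduce the completion curve, and show in one short lemma that it gives the response times of every feasible order.
- We deduce the optimality theorem in the setting of Zhao and Zeng: constrained deadlines, any subset of tasks in the unweighted objective, and either the exact preemptive or the sufficient non-preemptive analysis. The proof invokes no outside result.
- We prove their criterion for general analyses, with its hypothesis in the form that the exchange argument needs. An example shows that the literal wording of that hypothesis is too weak. This does not affect their results for the two analyses above.

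Section 2 fixes the model. Sections 3 and 4 contain the proof. Section 5 treats other objectives and analyses, Sect. 6 reviews earlier work, and Sect. 7 concludes.

## 2 System model and notations

A system $\Gamma=\{\tau_1,\dots,\tau_n\}$ of periodic or sporadic tasks runs on one processor. Task $\tau_i$ has worst-case execution time (WCET) $C_i$, minimum inter-arrival time $T_i$, and deadline $D_i\le T_i$, all positive integers. A *priority order* places the tasks in positions $1,\dots,n$, from the highest priority to the lowest. We write $[k]$ for the index of the task in position $k$, and $hp(i)$ for the set of tasks above $\tau_i$. In sums and sets we identify tasks with their indices.

We write both analyses in one form. Let

$$
b_i=\begin{cases} C_i & \text{(preemptive)}\\ \max_{j\notin hp(i)} C_j & \text{(non-preemptive)}\end{cases} \tag{1}
$$

where the maximum includes $j=i$, and let

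$$
w_i=\min\Big\{t : b_i+\sum_{j\in hp(i)}\Big\lceil \frac{t}{T_j}\Big\rceil C_j\le t\Big\}. \tag{2}
$$

Throughout, $t$ ranges over the positive integers and $\min\emptyset=\infty$. The left side of the inequality is non-decreasing in $t$, so $w_i$ is its least positive fixed point. The WCRT given by the analysis is

$$
R_i=\begin{cases} w_i & \text{(preemptive)}\\ w_i+C_i & \text{(non-preemptive).}\end{cases} \tag{3}
$$

These are Eq. (1) and Eqs. (7)–(9) of Zhao and Zeng (2019). The first is the exact analysis of Joseph and Pandya (1986). The second is an upper bound that follows Davis et al. (2007), and all our non-preemptive statements refer to this bound.

An order is *feasible* if $R_i\le D_i$ for all $i$. Given any $\Omega\subseteq\Gamma$, the problem is

$$
\min \sum_{i\in\Omega}R_i \quad\text{over all feasible orders.} \tag{4}
$$

A superscript, as in $R_i^{\mathbf A}$, names the order in which a quantity is evaluated.

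## 3 Minimizing average WCRT

Algorithm 1 is Zhao and Zeng's refinement of the algorithm of Audsley (2001). Call an unassigned task a *candidate* if it meets its deadline when the tasks above it are exactly the other unassigned ones. Ties are broken arbitrarily.

**Algorithm 1** WCET Monotonic priority assignment

```
1: for k = n down to 1 do
2:     if there is no candidate then return infeasible
3:     if some candidate is outside Ω then put it in position k
4:     else put a candidate of largest WCET in position k
5: return the order
```

We first record the two conditions on an analysis that the standard exchange argument uses. The first is compliance with Audsley's algorithm (Davis and Burns 2009).

- **(C1)** $R_i$ depends on the order only through $hp(i)$, and does not decrease when $hp(i)$ grows.
- **(C2)** Let $\mathbf B$ be a feasible order with $\tau_l$ above $\tau_s$ and $C_l\ge C_s$, and let $\mathbf A$ result from swapping these two tasks. If $\tau_l$ meets its deadline in $\mathbf A$, then

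$$
R_l^{\mathbf A}+R_s^{\mathbf A}\le R_l^{\mathbf B}+R_s^{\mathbf B},
\qquad
R_m^{\mathbf A}\le R_m^{\mathbf B}\ \text{ for every } \tau_m \text{ between them.} \tag{5}
$$

**Theorem 1** *For any analysis satisfying (C1) and (C2), Algorithm 1 returns an optimal solution of (4) if a feasible order exists, and reports infeasibility otherwise.*

*Proof* Any returned order is feasible by (C1). Suppose that a feasible order exists. We show by induction that the algorithm's choices always extend to an optimal order.

Let $\mathbf B$ be an optimal order that agrees with the algorithm below position $k$, and let $\tau_s$ occupy position $k$ in $\mathbf B$. Then $\tau_s$ is a candidate, so the algorithm does choose a task $\tau_l$. If $l=s$ we are done. Otherwise $\tau_l$ is above $\tau_s$ in $\mathbf B$. We bring it to position $k$, where it meets its deadline because it is a candidate.

**Case 1** $\tau_l\notin\Omega$. Remove $\tau_l$ and reinsert it directly below $\tau_s$. By (C1), no other WCRT grows.

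**Case 2** $\tau_l\in\Omega$. The selection rule gives $\tau_s\in\Omega$ and $C_l\ge C_s$. Swap the two. By (C1) and (5), no WCRT other than $R_l$ grows, and neither does $R_l+R_s$.

In both cases the new order is feasible, costs no more than $\mathbf B$, and agrees with the algorithm in positions $k,\dots,n$. □

## 4 The concept of completion curve

The substance of the optimality theorem is that (C2) holds. To prove it, we separate the first job of each task from its later jobs.

**Definition 1** The *load* of $\tau_i$ in a given order, and the *later work* of $\tau_j$ before time $t$, are

$$
a_i=b_i+\sum_{j\in hp(i)}C_j,
\qquad
e_j(t)=\Big(\Big\lceil \frac{t}{T_j}\Big\rceil-1\Big)C_j .
$$

The *completion curve* of $\Gamma$ is

$$
F(a)=\min\Big\{t : a+\sum_{j\in\Gamma}e_j(t)\le t\Big\}. \tag{6}
$$

The function $F$ is non-decreasing and does not depend on the order. Also, $e_j(t)\ge0$, with equality for $t\le T_j$. Loads do not decrease as we go down an order, since (1) gives $b_i\le C_i+b_j$ when $\tau_j$ is directly below $\tau_i$.

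**Example 1** Take the preemptive system in Table 4 of Zhao and Zeng (2019), with WCETs $2,3,10,3$ and with periods and deadlines $10,20,40,100$. Here $F(a)=a$ for $1\le a\le10$, and $F(a)=a+2$ for $11\le a\le18$. The order $(\tau_1,\tau_2,\tau_4,\tau_3)$ has loads $2,5,8,18$ and WCRTs $2,5,8,20$. The order $(\tau_2,\tau_1,\tau_3,\tau_4)$ has loads $3,5,15,18$ and WCRTs $3,5,17,20$. The same curve serves both.

**Lemma 2** *Under either analysis of Sect. 2, every task in every order satisfies $w_i\le F(a_i)$. Equality holds if the order is feasible.*

*Proof* Equation (2) says that $w_i$ is the least $t$ with $a_i+\sum_{j\in hp(i)}e_j(t)\le t$. Equation (6) only adds non-negative terms, so $w_i\le F(a_i)$.

Now let the order be feasible. Among $\tau_i$ and the tasks below it, choose $\tau_m$ with the smallest $w_m$, and put $t=w_m$. Every $j\notin hp(m)$ has $t\le w_j\le D_j\le T_j$, and hence $e_j(t)=0$. Since $a_i\le a_m$,

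$$
a_i+\sum_{j\in\Gamma}e_j(t)\ \le\ a_m+\sum_{j\in hp(m)}e_j(t)\ \le\ t .
$$

Therefore $F(a_i)\le t\le w_i$. □

The main theorem now follows for both policies at once.

**Theorem 3** (Zhao and Zeng 2019) *For constrained-deadline tasks, both analyses of Sect. 2 satisfy (C1) and (C2). Hence, under either of them and for every $\Omega\subseteq\Gamma$, Algorithm 1 solves (4) or correctly reports infeasibility.*

*Proof* By (1)–(3), $R_i$ depends on the order only through $hp(i)$. Adding $\tau_j$ to $hp(i)$ raises the sum in (2) by at least $C_j$ and lowers $b_i$ by at most $C_j$. This gives (C1).

For (C2), let $p<q$ be the swapped positions and let $\Delta=C_l-C_s\ge0$. The swap raises the load at no position $k$:

- If $p<k\le q$, the total WCET above position $k$ falls by $\Delta$. The term $b_{[k]}$ rises by at most $\Delta$, because the WCET in each position rises by at most $\Delta$.
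- Otherwise, the set of tasks above position $k$ is unchanged and the WCET in position $k$ does not rise, so neither term of the load rises.

Since $\mathbf B$ is feasible, Lemma 2 gives, for every $k$,

$$
w_{[k]}^{\mathbf A}\ \le\ F\big(a_{[k]}^{\mathbf A}\big)\ \le\ F\big(a_{[k]}^{\mathbf B}\big)\ =\ w_{[k]}^{\mathbf B}. \tag{7}
$$

The difference $R_i-w_i$ does not depend on the order. Thus adding (7) for $k=p$ and $k=q$ gives the first inequality in (5), and taking $p<k<q$ gives the second. Theorem 1 now applies. □

## 5 Applicability to other objectives and analyses

The proof above does not depend on this section. We first note that (7) compares individual positions, and so it yields more than a bound on their sum.

**Corollary 4** *Under either analysis of Sect. 2, any order returned by Algorithm 1 minimizes $\sum_{i\in\Omega}g(w_i)$ over the feasible orders, simultaneously for all non-decreasing functions $g$.*

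*Proof* Use this cost in the induction of Theorem 1. In Case 1, no $w_i$ with $i\in\Omega$ grows. In Case 2, $\Omega$ occupies the same positions before and after the swap, so (7) shows that the cost does not grow. □

For preemptive scheduling $w_i=R_i$. Taking $g$ to be a threshold function shows that Algorithm 1 then minimizes the $r$-th largest WCRT in $\Omega$ for every $r$.

We next turn to general analyses. Theorem 1 of Zhao and Zeng (2019) assumes (C1), but asks for (5) only when $\mathbf A$ and $\mathbf B$ are both feasible. Its proof then treats the swapped order as feasible, although only the deadline of $\tau_l$ has been checked. Given (C1), our (C2) is equivalent to their condition together with this implicit assumption, namely that $\mathbf A$ is feasible whenever $\tau_l$ meets its deadline in it. The assumption cannot be omitted.

**Example 2** Take three tasks with $C_i=i$ and $D_i=T_i=20$. Consider the artificial analysis $R_i=C_i+\sum_{j\in hp(i)}I_{ji}$, where $I_{13}=20$, $I_{32}=10$, and $I_{ji}=C_j$ otherwise. It satisfies (C1). The feasible orders are those with $\tau_3$ above $\tau_1$, and are listed in Table 1.

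**Table 1** The feasible orders in Example 2

| Order | $R_1$ | $R_2$ | $R_3$ | Sum |
|---|---|---|---|---|
| $(\tau_3,\tau_2,\tau_1)$ | 6 | 12 | 3 | 21 |
| $(\tau_3,\tau_1,\tau_2)$ | 4 | 13 | 3 | 20 |
| $(\tau_2,\tau_3,\tau_1)$ | 6 | 2 | 5 | 13 |

Only two swaps move a longer task down and join two feasible orders. They lead from the first row to the second and to the third, and both satisfy (5). Yet for $\Omega=\Gamma$, Algorithm 1 returns the second row, while the third is optimal.

This difficulty does not arise for the analyses of Sect. 2, since (7) assumes nothing about the feasibility of $\mathbf A$.

## 6 Related work

Priority assignment has mostly been studied with schedulability as the goal. Liu and Layland (1973) prove that the rate-monotonic order is optimal for preemptive tasks whose deadlines equal their periods. Audsley (2001) assigns priorities from the lowest upward, and Davis and Burns (2009) identify the conditions under which this is valid. Davis et al. (2016) survey the area.

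For the average WCRT, the closest work is Zhao and Zeng (2019), which extends Zhao and Zeng (2017). Algorithm 1, its optimality, the inequalities (5), and the two cases in the proof of Theorem 1 are theirs. They also use the facts that the fixed points grow down the order, and that the promoted task interferes only once with the tasks it overtakes. Lemma 2 develops these observations by applying the single-job argument to all tasks together, before any exchange is made. Our Sect. 4 takes the place of their Lemmas 2, 4, 5 and 6 and their Theorems 3 and 7. A related device appears in Chen et al. (2015), who merge the higher priority tasks that release only one job before the deadline into the WCET of the task under analysis.

In single-machine sequencing, Smith (1956) minimizes total completion time subject to deadlines by repeatedly placing last the longest job whose deadline permits it. Our comparison of loads is the usual interchange argument for that rule, with a blocking term added. It is also known that a machine of varying speed can be modeled by applying one non-decreasing function to sums of processing times (Epstein et al. 2012; Megow and Verschae 2012). The completion curve is an instance of this idea. What we add is that one such function serves all feasible priority orders of a constrained-deadline system, even though the set of interfering tasks changes with the order.

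## 7 Conclusion

We gave a short proof that WCET Monotonic minimizes the unweighted average WCRT of any subset of constrained-deadline tasks, under the exact preemptive and the sufficient non-preemptive analysis. The completion curve absorbs all jobs after the first, and what remains is Smith's interchange argument. The proof does not extend to unequal positive weights or to the exact non-preemptive analysis, for which Zhao and Zeng (2019) report that the corresponding greedy rules are not optimal. Lemma 2 does not involve the objective, however, and may be useful in further work on the weighted problem.
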